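# Nesting depth and the most probable labeling in grammatical pattern-based CRFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takhanov and Kolmogorov showed that the most probable pair (labeling, parse) of a grammatical pattern-based CRF can be found in polynomial time. They conjectured that the task becomes intractable when parses are summed out. We study how well it can be approximated for their interaction grammars over a fixed alphabet.

For labelings of length $n$, we achieve ratio $e^{\epsilon n}$ in time $2^{O(1/\epsilon)}$ at nesting depth 1, and in time $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ at any fixed depth, up to polynomial factors. Under the Exponential Time Hypothesis (ETH), the second bound is optimal already at depth 2, with six letters and the grammar part of the input. Thus depth 2 is strictly harder than depth 1. Under Gap-ETH, with interval-dependent rule costs, the first bound is also optimal, and the second is optimal for one fixed binary grammar of depth 3. Finally, for the competing Hybrid model with a uniform unigram component, the exponential ratio of greedy decoding has optimal base unless P = NP.

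## 1 Introduction

In sequence labeling one has to choose a string $x=x_1\ldots x_n$ over a finite alphabet $D$. A *grammatical pattern-based CRF* (GPB) [17] scores $x$ together with a parse $\lambda$ by the energy

$$E(x,\lambda)=f(x)+C(x,\lambda).$$

Here $f(x)$ is the total cost of the occurrences in $x$ of words from a given set $\Lambda$, and $C$ is the cost of the parse in a weighted context-free grammar. When the parse is hidden, the probability of $x$ is proportional to

$$Z(x)=\sum_\lambda e^{-E(x,\lambda)}.$$

Takhanov and Kolmogorov [17] minimize $E(x,\lambda)$ in polynomial time. They offer this as a substitute for maximizing $Z(x)$, which they conjecture to be intractable. We ask how much closer to the latter goal an efficient algorithm can get.

**Contributions.** For the interaction grammars of [17] we give algorithms and conditional lower bounds that match up to constant factors in the exponent. They are summarized at the end of this section. The main result is a separation between depths 1 and 2. We also confirm the suspicion of [17] that decoding is intractable in the Hybrid model of Benedí and Sánchez [5]. This holds even for unambiguous grammars, where GPB decoding is polynomial.

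**Related work.** Finding the most probable string is NP-hard for stochastic grammars on word graphs [16], for probabilistic automata [7] and for hidden Markov models [6, 12]. So exact hardness for unrestricted grammars is not new. For marginal MAP in Bayesian networks of small treewidth and size $s$, Park and Darwiche [15] and de Campos [9] exclude ratio $2^{s^{1-\delta}}$ unless P = NP. They repeat a gadget independently, as we do. Such bounds are too coarse to distinguish the cases considered here. De Campos also gives an FPTAS when treewidth and domain sizes are bounded. An objective of the same form as $Z$ arises in mRNA design [8].

Several of our tools are borrowed. Lemma 2 is a nonnegative version of the tensor-power argument of Barvinok [3]. The quadratic penalty (1) uses the convexity behind Behrend's construction [4], and Vrana and Christandl [18] use similar penalties to extract a shared value from pairwise links. We also use polynomial fingerprints of a distributed witness, in the spirit of [1], and expander walks [2].

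**Interaction grammars.** A grammar of depth $d$ is specified by a set $P\subseteq\Lambda\times\Lambda$. Its weighted rules are $S^h\to uS^{h-1}v$, for $(u,v)\in P$ and $1\le h\le d$. Its other rules have zero cost: $S^h\to S^hS^h$, $S^h\to S^{h-1}$, and $S^0\to a$ for $a\in D\cup\{\varepsilon\}$.

The zero-cost rules give every string infinitely many derivations. To make $Z$ finite, we identify derivations that apply the same weighted rules at the same places. As in [17], pattern costs depend on position, and rule costs may depend on the interval where the rule is applied.

**Approximation.** The *error* of a labeling $x$ is $\ln(\max_yZ(y)/Z(x))$. For fixed $D$ and $d$, the optimal order of the error is as follows.

| Depth | Time $2^{O(k)}\cdot\mathrm{poly}$ | Polynomial time | The lower bound assumes |
|---|---|---|---|
| $d=1$ | $n/k$ | $n/\log n$ | Gap-ETH; fixed binary grammar with interval-dependent costs |
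| $d\ge2$ | $n\log k/k$ | $n\log\log n/\log n$ | ETH; six letters, $P$ in the input |
| $d\ge3$ | $n\log k/k$ | $n\log\log n/\log n$ | Gap-ETH; fixed binary grammar with interval-dependent costs |

The algorithms allow arbitrary $\Lambda$, $P$ and costs. The lower bounds hold for well-behaved functions $k(n)$ between logarithmic and $o(n)$, as stated in Theorem 4.

## 2 Notation and preliminaries

- Words of $\Lambda$ are nonempty and have total length $L$. Costs are rational, and $s\ge n$ is the input size.
- An *interaction* $I$ consists of a *level* $h\in\{1,\ldots,d\}$, a pair $(u,v)\in P$, and a *span* $(i,j]=\{i+1,\ldots,j\}$ with $|u|+|v|\le j-i$. Its *interior* is $(i+|u|,\,j-|v|]$ and its cost is $\nu(I)$. It *occurs* in $x$ if $x_{i+1:j}$ starts with $u$ and ends with $v$.
- A *parse* of $x$ is a set of interactions occurring in $x$. Any two of them must have disjoint spans, or else one must lie in the interior of the other and have a lower level. We put $C(x,\lambda)=\sum_{I\in\lambda}\nu(I)$.

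A parse is determined by marking the first and last letters of its left and right words and recording the levels. Hence $x$ has at most $(16d)^n$ parses.

Our algorithms only add, multiply and compare nonnegative numbers built from the values $e^{-\text{cost}}$. Floating-point numbers of polynomial length make rounding negligible, so we ignore it.

**Graph $\mathcal G$.** Let $\sigma_i^-$ be the longest suffix of $x_{1:i}$ that is a prefix of a word of $\Lambda$. Let $\sigma_i^+$ be the longest prefix of $x_{i+1:n}$ that is a suffix of a word of $\Lambda$. Then $\sigma^-_i$ is a function of $(\sigma^-_{i-1},x_i)$, the word $\sigma^+_{i-1}$ is a function of $(x_i,\sigma^+_i)$, and $\sigma_0^-=\sigma_n^+=\varepsilon$.

These conditions define a graph $\mathcal G$ with layers $0,\ldots,n$ and edges labeled by letters. Each layer has at most $(L+1)^2$ vertices $\sigma_i=(\sigma_i^-,\sigma_i^+)$. Paths from layer $0$ to layer $n$ correspond bijectively to labelings, and a subpath is determined by its ends and its label.

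The vertex $\sigma_i$ determines which words of $\Lambda$ end at $i$ and which start at $i+1$. In particular, we can weight the edges so that the product along the path of $x$ is $e^{-f(x)}$.

**Hypotheses.** Consider 3-CNF formulas with $K$ clauses. By the sparsification lemma [11], ETH says that for some $\eta_0>0$ satisfiability cannot be decided in time $O(2^{\eta_0K})$.

Gap-ETH [10, 13] makes the same assertion for some $\gamma>0$, under the promise that every assignment of an unsatisfiable input violates at least $\gamma K$ clauses. By standard linear-size reductions [14], we may assume that each clause has three distinct variables and each variable has a bounded number of occurrences. All algorithms are deterministic.

## 3 Algorithms for interaction grammars

Let $d=1$. Put $w(i,i+1)=1$. For $j\ge i+2$, let $w(i,j)$ be the sum of $e^{-\nu(I)}$ over the interactions with span $(i,j]$ that occur in $x$. This number depends on $x$ only through $\sigma_i$ and $\sigma_j$.

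A *route* is an increasing sequence of indices, and its weight is the product of $w$ over consecutive pairs. Then $Z(x)$ equals $e^{-f(x)}$ times the total weight of the routes from $0$ to $n$.

Split $\{0,\ldots,n\}$ into $b=\lceil(n+1)/k\rceil$ blocks $B_1,\ldots,B_b$ of at most $k$ consecutive indices. A *candidate at block $a$* consists of a path $\pi$ in $\mathcal G$ from layer $0$ to layer $\max B_a$, and a set $J\subseteq\{1,\ldots,a\}$ containing $1$ and $a$. Its *key* is the part of $\pi$ within the layers $B_a$.

The *message* of the candidate is a vector $\mathbf m$ indexed by $B_a$. The entry $\mathbf m_j$ is the weight of $\pi$ times the total weight of the routes from $0$ to $j$ that meet exactly the blocks in $J$.

**Algorithm 1.**

1. Keep all candidates at block 1.
2. For $a=2,\ldots,b$ and each possible key $\kappa$ at block $a$:
   - Take each candidate kept at an earlier block. Connect it to $\kappa$ by a path of maximum weight, if a path exists, and add $a$ to its set $J$.
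   - For each monomial of degree $k$ in the entries of $\mathbf m$, keep one resulting candidate that maximizes it.
3. Among the candidates kept at block $b$, return the labeling with the largest $\mathbf m_n$.

**Theorem 1.** *For $d=1$, Algorithm 1 has error at most $\lceil(n+1)/k\rceil\ln8$ and runs in time $2^{O(k)}s^{O(1)}$.*

### 3.1 Proof of Theorem 1

**Lemma 2.** *Let $\mathcal F\subset\mathbb R_{\ge0}^k$ be finite and nonempty. Let $\mathcal F'$ consist of one maximizer in $\mathcal F$ of each monomial of degree $k$. Then $|\mathcal F'|\le4^k$, and every $\mathbf h\ge0$ satisfies*

$$\max_{\mathbf m\in\mathcal F}\langle\mathbf m,\mathbf h\rangle\le4\max_{\mathbf m\in\mathcal F'}\langle\mathbf m,\mathbf h\rangle.$$

*Proof.* There are $\binom{2k-1}{k}\le4^k$ exponent vectors $\mu$. Let $\mathbf m_{(\mu)}$ be the chosen maximizer for $\mu$. By the multinomial theorem, every $\mathbf m\in\mathcal F$ satisfies

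$$\langle\mathbf m,\mathbf h\rangle^k=\sum_\mu\binom k\mu\mathbf m^\mu\mathbf h^\mu\le\sum_\mu\binom k\mu\mathbf m_{(\mu)}^\mu\mathbf h^\mu\le\sum_\mu\langle\mathbf m_{(\mu)},\mathbf h\rangle^k.$$

Now take $k$-th roots. □

Let $Z_J(x)$ be the contribution to $Z(x)$ of the routes that meet exactly the blocks in $J$. Let $(x^*,J^*)$ maximize this quantity, with value $Z^*$. Then $\max_xZ(x)\le2^bZ^*$.

A candidate is completed by continuing its path to layer $n$ and adding later blocks to $J$. Split each route at its last index in the candidate's block. This shows that the completed value is $\langle\mathbf m,\mathbf h\rangle$, where $\mathbf h\ge0$ depends only on the key and the completion.

Write $J^*=\{a_1<a_2<\cdots\}$. We claim that some candidate kept at $a_i$ has the same key as $x^*$, and has value at least $4^{-i}Z^*$ when completed as in $(x^*,J^*)$.

The claim holds for $i=1$. For the induction step, replace the path between blocks $a_i$ and $a_{i+1}$ by the one chosen in step 2. No counted route visits the intermediate layers, so the value does not decrease. By Lemma 2, pruning then loses a factor of at most 4.

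The output $x$ therefore satisfies $Z(x)\ge4^{-b}Z^*\ge8^{-b}\max_yZ(y)$.

### 3.2 Algorithm's complexity

Each block has at most $(L+1)^4|D|^k$ keys, and at most $4^k$ candidates are kept per key. Each connecting path and each message is computed by dynamic programming in polynomial time. This completes the proof of Theorem 1. □

### 3.3 Arbitrary fixed depth

For larger depth, a routine partition of derivation trees suffices.

**Theorem 3.** *For fixed $d$ and $2\le k\le n$, error $O(n\log k/k)$ can be achieved in time $2^{O(k)}s^{O(1)}$.*

*Proof.* Parses correspond bijectively to derivation trees from $S^d$ in the grammar

$$S^h\to\varepsilon\mid aS^h\mid T^{h'}S^h\quad(1\le h'\le h),\qquad T^h\to uS^{h-1}v.$$

Such a tree has at most $3n$ nodes. Each node is identified by its nonterminal and the two endpoints of its span.

A *macro rule* is a rule $X\to\omega$ that either belongs to this grammar or has at most $k$ letters and at most one nonterminal in $\omega$. Given the spans of its symbols, its weight is the total weight of all nonempty partial derivations of $\omega$ from $X$. The inside algorithm computes this weight in polynomial time.

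We maximize $e^{-f(x)}$ times the weight of a macro derivation of $x$, jointly over $x$ and the derivation. As in [17], we keep one value for each nonterminal and each pair of vertices of $\mathcal G$. To compute it, enumerate a macro rule and the at most four vertices bounding its nonterminals. Process the values by increasing span, with $T$-symbols before $S$-symbols. This takes time $2^{O(k)}s^{O(1)}$.

The value of a macro derivation of $x$ is a sum over trees of $x$. No tree is counted twice, because nonterminals and spans identify the nodes where it is cut. So the value is at most $Z(x)$.

Conversely, take a tree of $x$. Give each node a size equal to one plus the number of letters it emits, so the total size is at most $4n$. Going upwards, mark a node if it and the unmarked components rooted at its children have total size above $k$. This marks at most $4n/k$ nodes. Then mark all lowest common ancestors of marked nodes, which at most doubles their number.

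Every unmarked component now has size at most $k$ and at most one marked child. The tree is therefore counted by a macro derivation with at most $m=\lfloor25n/k\rfloor$ rules.

For fixed $x$, such a macro derivation is determined by its shape, its nonterminals and the lengths of at most $3m$ terminal strings. Their number is at most

$$m\,(8d+4)^m\binom{n+3m}{3m}=e^{O(n\log k/k)}.$$

One of them has value at least $e^{-O(n\log k/k)}Z(x)$. Applying this to an optimal $x$ proves the theorem. □

For error $\epsilon n$, take $k=O(1/\epsilon)$ in Theorem 1 and $k=O(\epsilon^{-1}\log\epsilon^{-1})$ in Theorem 3. If $k>n$, enumerate all labelings.

## 4 Lower bounds for interaction grammars

Let $c\ge1$. Call a nondecreasing integer function $k(n)=o(n)$ *$c$-admissible* if it is computable in time $O(n)$ and, for large $n$, satisfies $k(n)\ge c\log_2n$ and $k(n+1)\le2k(n)$. The *binary grammar* has $D=\Lambda=\{0,1\}$ and $P=D\times D$.

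**Theorem 4.** *In each case below there is $\delta>0$ such that, for every $c\ge1$ and every $c$-admissible $k=k(n)$, no algorithm with running time $O(2^ks^c)$ guarantees the stated error.*

*(a) Under Gap-ETH: error $\delta n/k$, for the binary grammar of depth 1 with interval-dependent rule costs.*

*(b) Under ETH: error $\delta n\log k/k$, for any fixed $d\ge2$, with $|D|=6$ and $P$ part of the input. Rule costs need not depend on intervals.*

*(c) Under Gap-ETH: error $\delta n\log k/k$, for the binary grammar of any fixed depth $d\ge3$ with interval-dependent rule costs.*

Taking $k=\lceil c\log_2n\rceil$ gives the polynomial-time lower bounds of Section 1. Taking $k=\lceil\sqrt n\rceil$ excludes error $\epsilon n$ in time $2^{o(1/\epsilon)}s^{O(1)}$ in case (a), and in time $2^{o(\epsilon^{-1}\log\epsilon^{-1})}s^{O(1)}$ in cases (b) and (c).

### 4.1 Repeating a gadget

A *gadget with gap $g$* for a formula with $K$ clauses consists of a length $\ell=O(K)$, a function $N:D^\ell\to\mathbb N$ and a number $W\ge e^g$. For each $n\ge\ell$ it provides an instance with integer costs, constructible in time $2^{o(K)}n^{O(1)}$.

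Cut a labeling $x$ into $r=\lfloor n/\ell\rfloor$ *segments* $x^1,\ldots,x^r$ of length $\ell$, followed by a remainder. We require:

- **(G1)** After a known constant is added, the energy is a nonnegative integer. The number of zero-energy parses of $x$ is at most $\prod_iN(x^i)$, with equality for a suitable remainder.
- **(G2)** If the formula is satisfiable, then $\max N\ge W$. For a no-instance of the hypothesis in use, $\max N\le We^{-g}$.

**Lemma 5.** *In the setting of Theorem 4, gadgets with $g=\Omega(1)$ exclude error $\delta n/k$, and gadgets with $g=\Omega(\log K)$ exclude error $\delta n\log k/k$.*

*Proof.* Let $\eta<1/2$ be a small positive constant, and let $K$ be large. Choose the least $n$ with $k(n)\ge\eta K$. Then $k\le2\eta K$ and $n^c\le2^{2\eta K}$. Also $n/\ell\to\infty$ as $K\to\infty$, since $k(n)=o(n)$.

Multiply the energy in (G1) by $n\lceil\ln(16d)\rceil$. The parses of positive energy now contribute at most 1 to $Z(x)$. Hence $\max Z\ge W^r$ for a satisfiable formula, and $\max Z\le2W^re^{-rg}$ for a no-instance. A labeling of error at most $rg/2$ distinguishes the two cases, because the inside algorithm evaluates $Z(x)$ in time $s^{O(1)}$.

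Building the instance, running the supposed algorithm and evaluating its output take time $2^{O(\eta K)+o(K)}$. The constant in $O(\eta K)$ does not depend on $c$ or $k$. Fix $\eta$ so that this time is $O(2^{\eta_0K})$.

Finally, $rg/2\ge ng/(4\ell)=\Omega(\eta ng/k)$ and $K\ge k$. So for small enough $\delta$ the stated error is at most $rg/2$, which contradicts the hypothesis. □

### 4.2 Proof of Theorem 4(a)

A segment lists the variables of the formula, followed by $7K$ auxiliary bits. There is one auxiliary bit for each clause and each satisfying assignment $\tau$ of its three variables. For this bit we *allow* the following interactions, all ending at its position:

- from each of the three variables, with left letter as in $\tau$ and right letter 1;
- from each of the first two variables, with either left letter and right letter 0.

Allowed interactions cost $-1$, all others cost $1$, and patterns cost 0. Any two allowed interactions in a segment overlap, so a parse contains at most one. Adding $r$ to the energy gives (G1), where $N$ counts the allowed interactions that occur in the segment.

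With its better value, an auxiliary bit contributes 3 to $N$ if the variables agree with $\tau$, and 2 otherwise. So $\max N$ equals $14K$ plus the maximum number of satisfied clauses. This gives (G2) with $W=15K$ and $g=\ln\frac{15}{15-\gamma}$. □

### 4.3 Proof of Theorem 4(b)

We check a witness by a chain of adjacent interactions, which must all apply the same test. There will be $K^{6/5}$ tests. Two neighbours share only their meeting point, which has $O(K)$ possible positions and so cannot name the test.

One enclosing interaction removes this obstacle. For integers $e_0,\ldots,e_t$ with differences $\zeta_a=e_a-e_{a-1}$,

$$t\sum_{a=1}^t(e_a-e_{a-1})^2-(e_t-e_0)^2=\sum_{a<a'}(\zeta_a-\zeta_{a'})^2.\tag{1}$$

This is nonnegative and vanishes exactly on arithmetic progressions. The chain will pay the first term and the enclosing interaction the second. The test is then named by the whole progression.

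**Tests.** Repeat clauses so that $K=t^{20}$, where $t\ge16$ is a power of two. This increases $K$ by at most a constant factor. Split the clauses into $t$ equal groups.

A witness $y=y^1\cdots y^t\in\{0,1\}^{3K}$ gives a value to each occurrence of a variable. Its part $y^a$ is *good* if it satisfies the clauses of group $a$.

Let $\mathbb F$ be the field with $q=t^6$ elements. Assign to the occurrences $o$ distinct monomials $m_o$ in four variables, with individual degrees below $2t^5$. There are $16K$ such monomials. Let $o^*$ be the first occurrence of the variable of $o$, and put

$$\Psi_y=\sum_o(y_o-y_{o^*})\,m_o.$$

This polynomial is zero exactly when all occurrences of each variable agree. Otherwise, by the Schwartz–Zippel lemma, it vanishes on at most an $8/t$ fraction of $\mathbb F^4$. By linearity we can write $\Psi_y(\tau)=\sum_a\psi_a(\tau,y^a)$.

Put $Q=q^2$, and identify the points $\tau\in\mathbb F^4$ with the integer pairs $(\xi,\zeta)\in[0,Q)^2$.

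**Segments.** Let $R=(t+1)Qq+1=O(t^{19})$. Number the pairs $(e,z)\in[0,(t+1)Q)\times\mathbb F$ by integers $\langle e,z\rangle\in\{1,\ldots,R-1\}$. The alphabet is $\{0,1,\#,\lhd,\rhd,\sqcup\}$. Every segment should follow the template

$$\lhd\ \#^R\ \iota_1y^1\ \#^R\ \iota_2y^2\ \cdots\ \iota_ty^t\ \#^R\ \rhd,$$

where $\iota_a$ is $a-1$ written with $\log_2t$ bits, and the bits of $y$ are free. Its length is $\ell=O(K)$. The remainder should consist of blanks $\sqcup$.

**Pairs.** For all $e,e'$, the set $P$ contains the *outer* pair

$$\bigl(\lhd\#^{\langle e,0\rangle},\ \#^{R-\langle e',0\rangle}\rhd\bigr),\qquad\text{with charge }-(e'-e)^2.$$

For each $\tau=(\xi,\zeta)$, each $a$, each good $y^a$ and each $z\in\mathbb F$, it contains the *inner* pair

$$\bigl(\#^{R-\langle e,z\rangle}\iota_ay^a,\ \#^{\langle e',z'\rangle}\bigr),\qquad\text{with charge }t(e'-e)^2.$$

Here $e=\xi+(a-1)\zeta$, $e'=\xi+a\zeta$ and $z'=z+\psi_a(\tau,y^a)$. An inner pair determines all these parameters. We have $|P|\le2^{3t^{19}}K^{O(1)}=2^{o(K)}$. The set $\Lambda$ consists of the six letters and the words in these pairs.

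Put $A=n((t+1)Q)^2+1$, so that the total charge of any parse exceeds $-A$. An interaction with pair $(u,v)$ costs its charge minus $A(|u|+|v|)$. It costs a further $A$ if its level exceeds 2. Each letter violating the template has pattern cost $(n+1)A$, and all other pattern costs are zero. Add $Ar\ell$ to the energy.

**Parses of zero energy.** Suppose the energy is at most zero. The words of a parse are disjoint, so their total reward is at most $An$. Hence $x$ follows the template. No word of a pair contains a blank. It follows that the words cover all $r\ell$ segment positions and that all levels are at most 2.

The letters $\lhd$ and $\rhd$ alternate in $x$, and the outer interactions match each $\lhd$ to a later $\rhd$. By induction from the left, each outer interaction spans exactly one segment.

An inner interaction starts inside a segment, so it is nested in that segment's outer interaction. The two levels are therefore 1 and 2. Nothing can cover the interior of the inner interaction, so this interior is empty.

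Thus each segment has exactly $t$ inner interactions, the $a$-th covering $\iota_ay^a$, and every $y^a$ is good. Each run $\#^R$ is shared by two words. Write the lengths of the left parts of these runs as $\langle e_a,z_a\rangle$ for $a=0,\ldots,t$. Then $z_0=z_t=0$, and the total charge of the segment is the left side of (1).

The energy is therefore nonnegative. It is zero exactly when the $e_a$ form a progression in every segment. In that case the inner interactions of a segment all use the same $\tau=(e_0,e_1-e_0)$, and $\Psi_y(\tau)=z_t-z_0=0$. Conversely, if all $y^a$ are good, each root of $\Psi_y$ gives exactly one such parse of the segment.

This proves (G1). The value $N$ is the number of roots of $\Psi_y$ for a segment that follows the template with all parts good, and is zero otherwise. Condition (G2) holds with $W=q^4$ and $g=\ln(t/8)=\Omega(\log K)$. □

### 4.4 Proof of Theorem 4(c)

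The previous construction reads the witness through long words. We now replace those words by a third level of interactions. Throughout, $K$ is large.

**Lemma 6.** *From a Gap-ETH formula one can construct in polynomial time $O(K)$ Boolean variables, a partition of them into $t\le K^{0.01}$ classes, and a list of $M\le K^{1.01}$ tests, with these properties:*

1. *Each test is a conjunction with exactly one literal from each class.*
2. *Each variable occurs in at most $K^{0.02}$ tests.*
3. *The number $N$ of tests passed by an assignment satisfies (G2), with $g=\Omega(\log K)$ and a known $W\ge e^g$.*

*Proof.* Put an explicit regular expander on the clauses, with constant degree $\Delta$ and normalized nontrivial eigenvalues at most $1/2$ in absolute value. Let $j=\lfloor c_0\log K\rfloor$ for a small constant $c_0>0$. There are $W=K\Delta^{j-1}$ walks with $j$ vertices.

For each walk, list the assignments to its variables that satisfy all its clauses, and turn each into a conjunction. A global assignment passes exactly one test of each walk whose clauses it satisfies, and no test of any other walk. By the expander walk bound [2], at most a $(1-\gamma/2)^{j-1}$ fraction of the walks stay in a set of density at most $1-\gamma$. This gives property 3.

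There are $K2^{O(j)}$ tests. Each variable occurs in $2^{O(j)}$ tests and shares a test with $2^{O(j)}$ other variables. Choose $c_0$ so that each of these factors $2^{O(j)}$ is at most $K^{0.01}-1$. Greedy coloring gives $t\le K^{0.01}$ classes, each meeting each test at most once.

Finally, split the tests into groups of size $\lfloor K^{0.02}\rfloor$, the last possibly smaller. For each class and group, add a new variable to the class. Insert it positively into those tests of the group that miss the class. This adds $O(K)$ variables, and setting them all to 1 is optimal. □

Put $Q=\lfloor K/(t+1)^2\rfloor=\Omega(K^{0.98})$. For $a=0,\ldots,t$, *zone* $a$ consists of the *cells* $(a,e)$ with $0\le e<(t+1)Q$. There are at most $K$ cells.

We will give each test an integer pair $(\xi,\zeta)\in[0,Q)^2$. Its $a$-th *triangle* has three vertices: the cell $(a-1,\,\xi+(a-1)\zeta)$, the test's variable in class $a$, and the cell $(a,\,\xi+a\zeta)$. Let $H$ be the multigraph formed by all these triangles.

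**Lemma 7.** *The pairs can be chosen in polynomial time so that $H$ has no parallel edges and no triangles other than those of the tests.*

*Proof.* Place the tests one at a time, never using a cell that already serves $\lceil K^{0.1}\rceil$ tests. All degrees remain $O(K^{0.1})$, so balls of radius 2 have $O(K^{0.2})$ vertices.

Every triangle of $H$ lies in zone $a-1$, class $a$ and zone $a$ for some $a$. It therefore suffices that the vertices of each new triangle are at pairwise distance at least 3 in the current graph.

For a new test, exclude the $O(K^{0.92})$ saturated cells and the $O(K^{0.21})$ cells within distance 2 of its variables. Each cell lies on at most $Q$ progressions. Also exclude the $O(K^{1.2})$ pairs of cells in consecutive zones that are at distance at most 2. Each such pair lies on at most one progression. In total $O(K^{0.92}Q+K^{1.2})<Q^2$ choices are excluded. □

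**Segments.** A segment lists zone 0, class 1, zone 1, and so on, ending with class $t$ and zone $t$. Each cell occupies four consecutive positions, called *ports* 1 to 4. Each variable occupies two ports, and its value is the letter at port 1.

We allow the following interactions. Their letters are arbitrary unless specified.

| Level | From | To | Condition | Charge |
|---|---|---|---|---|
| 3 | port 2 of $(0,e)$ | port 3 of $(t,e')$ | none | $-(e'-e)^2$ |
| 2 | port 3 of $(a-1,e)$ | port 2 of $(a,e')$ | edge of $H$ | $t(e'-e)^2$ |
| 1 | port 4 of $(a-1,e)$ | port 1 of $y$ in class $a$ | edge of $H$; right letter as required by that edge's test | 0 |
| 1 | port 2 of $y$ in class $a$ | port 1 of $(a,e')$ | edge of $H$ | 0 |

The row and the index $a$ define $3t+1$ *kinds* in each segment. Two interactions of one kind overlap and have the same level. So a parse contains at most one of each kind.

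Suppose all kinds are present. Overlapping interactions are nested according to their levels, and interactions of equal level are disjoint. Hence the endpoints within each zone or class appear in the order of their port numbers.

Number the vertices of $H$ from left to right. The *spread* of a zone or class is the number of the vertex holding its highest used port, minus the number of the vertex holding its lowest used port. The spread is nonnegative, and it vanishes exactly when all these endpoints lie in one vertex. The total spread is a sum of terms, each depending on a single interaction.

An allowed interaction costs its charge, plus $A$ times its terms in the spread, minus $A'$. Every other interaction costs $A'$, and patterns cost 0. Take $A=n((t+1)Q)^2+1$. Take $A'$, polynomial in $n$, larger than the absolute value of the sum of all charge and weighted spread terms in any parse. Add $A'r(3t+1)$ to the energy.

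**Parses of zero energy.** The energy is positive unless all kinds are present, no other interaction is used, and all spreads vanish. In the remaining case it is a sum of expressions (1), so it is nonnegative.

A zero-energy parse thus selects, in each segment, a progression $e_0,\ldots,e_t$ and variables $y_1,\ldots,y_t$ such that each triple $(a-1,e_{a-1}),\ y_a,\ (a,e_a)$ is a triangle of $H$.

By Lemma 7, this triangle belongs to a test. That test's progression agrees with $e_0,\ldots,e_t$ in two places, hence everywhere. Distinct tests have distinct progressions, because $H$ has no parallel edges. So all $t$ triangles belong to one test, and the third row of the table says that this test is passed. Conversely, each passed test gives exactly one such parse of the segment.

Therefore (G1) holds with $N$ equal to the number of passed tests, and Lemma 6 gives (G2). □

## 5 The Hybrid model

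The Hybrid model mixes an $N$-gram model and a grammar one letter at a time. Let $p^\Gamma$ be the distribution on $D^n$ given by a weighted grammar in Chomsky normal form or right-linear form. We assume it is positive, so that all conditionals are defined. With a uniform unigram component, the model is

$$p^H(x)=\prod_{i=1}^n\Bigl(\frac{\alpha}{|D|}+(1-\alpha)\,p^\Gamma(x_i\mid x_{1:i-1})\Bigr).$$

**Theorem 8.** *Fix $|D|\ge2$ and a rational $\alpha\in(0,1)$, and put $\rho=\alpha+(1-\alpha)|D|$. Greedy decoding achieves ratio $\rho^n$. For every $\delta>0$, achieving ratio $\rho^{(1-\delta)n}$ is NP-hard, even when the input grammar is unambiguous and right-linear.*

*Proof.* Every factor is at most $\rho/|D|$, and the greedy choice makes it at least $1/|D|$. The conditionals can be computed in polynomial time [17].

For hardness, take a 3-CNF formula with $K$ variables and $m\le K$ clauses, adding unused variables if needed. Put $n=K^2$ and write $x=ywz$ with $|y|=|z|=K$. Read $y$ as an assignment, with the letter 0 meaning false and all others true. Let $j$ be the smaller of $m$ and the number of nonzero letters in $z$.

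Put $\beta=e^{-2n|D|}$. Give $x$ weight

- $1$, if $j\ge1$ and $y$ violates clause $j$;
- $\beta$, if $j=0$ and $w$ consists of zeros;
- $\beta^3$, otherwise.

A polynomial-size automaton guesses $j$, computes this weight deterministically and verifies its guess. This gives an unambiguous right-linear grammar.

Suppose $y$ violates a clause. The total weight of $ywz$ over all $z$ is then a number at least 1 that does not depend on $w$, plus a term in $[0,\beta|D|^K]$. So each conditional inside $w$ is at most $(1+\beta|D|^K)/|D|$. Hence $p^H(x)\le2|D|^{-|w|}$.

Suppose $y$ satisfies the formula. Given $y$, the all-zero word $w$ has $p^\Gamma$-probability at least $1-\beta$. For this $w$,

$$p^H(ywz)\ge\tfrac12(\alpha/|D|)^{2K}(\rho/|D|)^{|w|}.$$

The two bounds differ by a factor $\rho^{\,n-O(\sqrt n)}$. For large $K$, a $\rho^{(1-\delta)n}$-approximate labeling therefore contains a satisfying assignment whenever one exists. □

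For an unambiguous grammar, the algorithm of [17] finds the most probable GPB labeling exactly. Theorem 8 thus gives a formal version of the computational advantage over the Hybrid model claimed there.

## 6 Conclusions

At depth 1, messages have linear dimension in the block length and can be pruned with constant loss per block. At depth 2, an enclosing interaction lets a chain share more information than any one of its junctions can hold. Under ETH this forces an extra logarithmic factor in the error, and no further fixed depth increases its order.

One case remains open. Our depth-2 lower bound uses a growing set $P$, while the bound for a fixed grammar uses depth 3. For a fixed grammar of depth 2 with interval-dependent costs, we do not know whether error $o(n\log\log n/\log n)$ can be achieved in polynomial time.
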